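# Weighted Slack: A Speedup Bound Below 2.48 for Global Fixed-Priority Scheduling of Arbitrary-Deadline Sporadic Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurring activities in real-time systems are commonly described as sporadic tasks, whose jobs arrive with a minimum separation and must finish within a relative deadline. We study preemptive global fixed-priority scheduling of sequential sporadic tasks with arbitrary deadlines on $M\ge2$ identical processors. The best known speedup bound in this setting is $3-1/M$, for deadline-monotonic priorities. We give an explicit priority order with speedup bound $s^*\approx2.4793$ for every $M$, and a polynomial-time schedulability test whose bound is arbitrarily close to $s^*$. The constant is asymptotically optimal among rules that compare two tasks by their own parameters alone: each such rule needs a speedup of at least $s^*M/(M+1)$. We also show that the factor of deadline-monotonic scheduling is exactly $3-1/M$. On two processors, slack-monotonic scheduling has factor $2$, which no fixed-priority assignment can improve.

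## 1 Introduction

A sporadic task $\tau_i$ is specified by a worst-case execution requirement $C_i$, a relative deadline $D_i$, and a period $T_i$. Its jobs are released at least $T_i$ time units apart, and each must receive up to $C_i$ units of work within $D_i$ time units. A task set has *implicit deadlines* if $D_i=T_i$ for all tasks and *constrained deadlines* if $D_i\le T_i$. With *arbitrary deadlines* no relation is assumed, so several jobs of one task may be pending together.

This paper concerns *global fixed-priority preemptive scheduling* on $M$ identical processors. The tasks are ranked once, and at run time the processors serve the $M$ highest-ranked tasks that have pending work. The designer's only choice is the ranking. We measure its quality by the *speedup factor*, which says how much faster the processors must be to handle every task set that an optimal scheduler can handle.

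### 1.1 Related Work

Davis and Burns [12] survey the area. For implicit deadlines, Andersson [1] obtained the speedup bound $(3+\sqrt5)/2\approx2.618$ with slack-monotonic (SM) priorities, and a utilization bound of about $0.382M$ with a hybrid variant. Pathan and Jonsson [16] refined the utilization bound for finite $M$. Andersson and Jonsson [3] showed that scale-invariant priority functions cannot have an asymptotic utilization bound above $(\sqrt2-1)M$.

For constrained deadlines, global deadline-monotonic (DM) scheduling has speedup bound $3-1/M$ [6, 9]. For arbitrary deadlines, Baruah and Fisher [7] gave the bound $2+\sqrt3$. The closest work to ours is by Chen, von der Brüggen, and Ueter [10], who reduced this to $3-1/M$ and proved a lower bound of $3-3/(M+1)$ for DM. They noted that no global fixed-priority algorithm with a smaller factor was known for constrained or arbitrary deadlines, and we know of no later one. On one processor, the factor for arbitrary deadlines is exactly $2$, even with optimal priorities [13].

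Several of our ingredients are established:

- Ranking by one linear combination of period or deadline and execution time was proposed in [2, 11].
- The demand function we use is due to Baker and Cirinei [5] and Bonifaci et al. [8]; see also [6].
- Extending the window before a deadline miss to control carry-in work underlies [4, 7, 10].

Our extension differs in how its endpoint is chosen. We optimize over a region generated by the tasks responsible for the overload, instead of over the entire past.

### 1.2 Our Contribution

Let $s^*=2.47930\ldots$ be the unique root larger than $2$ of

$$p(s)=s^6-2s^5-2s^4+2s^3+s^2-2s-1. \tag{1}$$

All results are for the model of Section 2.

- We introduce *minimum-weighted-slack* (MWS) priorities and prove the speedup bound $s^*$ for arbitrary deadlines (Theorem 4.2). This is smaller than $3-1/M$ for every $M\ge2$, and smaller than the constant $2.618$ known for implicit deadlines. A polynomial-time test has bound $(1+\varepsilon)s^*$ (Theorem 4.3).
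- No *priority rule*, meaning an order on task parameters that does not depend on the rest of the task set, has a factor below $s^*M/(M+1)$ (Theorem 4.5). Thus $s^*$ is the best bound that rules can achieve for all $M$.
- We bound the factor of SM, improving on $s^*$ when $M\le8$, and determine the factor of DM. We also give lower bounds for assignments that may inspect the whole task set (Section 5).

| Priorities | Upper bound | Lower bound |
|---|---|---|
| DM | $3-1/M$ [10] | $3-1/M$ (Thm. 5.2) |
| MWS, and the best rule | $s^*$ (Thm. 4.2) | $s^*\frac{M}{M+1}$ (Thm. 4.5) |
| Best assignment | $\min\{s^*,s_M\}$ (Thms. 4.2, 5.1) | $\max\{2,(1+\frac2{\sqrt3})\frac{M}{M+2}\}$ (Thm. 5.3) |

**Table 1.** Speedup factors for arbitrary deadlines. Here $s_M$ is the larger root of $s+1/s=3-1/M$.

## 2 System Model, Definitions, and Assumptions

A task set $\mathbf T$ consists of $N$ independent tasks $\tau_i=(C_i,D_i,T_i)$ with positive parameters. A processor of speed $s$ performs $s$ units of work per time unit. Preemption and migration are free. The jobs of a task run in release order, and a task never uses two processors at once.

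As in [10], we allow $T_i=\infty$ for a task with a single job, with the convention $0\cdot\infty=0$. Our lower bounds use such tasks.

A task is *active* while it has a released, unfinished job. It is *blocked* while at least $M$ tasks of higher priority are active. Under global fixed-priority scheduling, a task runs exactly when it is active and not blocked. Smaller indices denote higher priorities. We write $x^+=\max\{x,0\}$.

### 2.1 Resource Augmentation

A task set is *feasible* on a platform if every legal release sequence has a schedule that meets all deadlines. An algorithm has *speedup bound* $\sigma$ if it meets all deadlines whenever the task set is feasible on $M$ processors that are $\sigma$ times slower. Its *speedup factor* is the infimum of these bounds.

The unit of work is arbitrary. For upper bounds we choose it so that the slower platform has speed $1$. For lower bounds we exhibit a set that is feasible at speed $v$ and fails at speed $s$, which shows that the factor is at least $s/v$.

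**Definition 2.1.** For a given platform, a *priority rule* is a strict total order $\prec$ on parameter triples. Task $\tau$ gets higher priority than $\tau'$ whenever $\tau\prec\tau'$. Identical tasks are ordered arbitrarily.

Any ranking by a function of $(C_i,D_i,T_i)$, with ties resolved lexicographically, is a rule. This includes DM, SM, rate-monotonic priorities, and their hybrids with fixed density thresholds. A rule may depend on $M$ and need not be continuous or scale-invariant.

### 2.2 Definitions and Necessary Condition

The *forced-forward demand* [5, 8] of $\tau_i$ is

$$\mathrm{ff}_i(t)=\sum_{n\ge0}\bigl(C_i-(D_i+nT_i-t)^+\bigr)^+ .$$

If $C_i\le T_i$, the summands increase on non-overlapping intervals. Then $\mathrm{ff}_i$ is nondecreasing and $1$-Lipschitz, and $\mathrm{ff}_i(D_i+nT_i)=(n+1)C_i$.

We call $\mathbf T$ *admissible* if

$$C_i\le\min\{D_i,T_i\}\ \text{ for all }i,\qquad \sum_i\mathrm{ff}_i(t)\le Mt\ \text{ for all }t\ge0. \tag{2}$$

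**Lemma 2.2** (see [5, 8]). *A task set that is feasible at speed $1$ is admissible.*

*Proof.* The first condition holds because tasks are sequential. For the second, release all tasks periodically from time $0$. A job with deadline $D_i+nT_i$ can receive at most $(D_i+nT_i-t)^+$ work between $t$ and its deadline. So $\tau_i$ must receive at least $\mathrm{ff}_i(t)$ work in $[0,t]$. ∎

The next lemma is the predictability property of Ha and Liu [14] in our setting. It lets us assume that every job of $\tau_i$ requires exactly $C_i$.

**Lemma 2.3.** *For fixed priorities and releases, increasing execution requirements makes no job finish earlier.*

*Proof.* Use induction on the priority. If the claim holds for all tasks above $\tau_i$, then the set of instants at which $\tau_i$ is blocked can only grow. The claim for $\tau_i$ follows by induction over its jobs. ∎

To prove feasibility we use McNaughton's wrap-around construction [15]. Suppose the tasks are served at piecewise constant rates, each at most $v$ and in total at most $Mv$. Apply the construction between consecutive releases, completions, and rate changes. This gives a schedule on $M$ processors of speed $v$ in which no job finishes later.

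## 3 Schedulability Analysis by Witness Tasks

In this section $\mathbf T$ is admissible, the speed is $s\ge2$, and the priorities are arbitrary. Put

$$L_i=D_i-C_i,\qquad S_i=D_i-\frac{C_i}{s},\qquad P_i=\Bigl(1+\frac1s\Bigr)C_i .$$

Thus $L_i$ and $S_i$ are the slacks at speeds $1$ and $s$. Since $T_i\ge C_i$, releasing and completing two jobs of $\tau_i$ takes at least $P_i$ time units.

### 3.1 Analysis Window

Suppose that a job of $\tau_k$ misses its deadline $t_d$. Delete all tasks of lower priority; this preserves both the miss and admissibility. Call an instant *busy* if all $M$ processors are working, and *free* otherwise. At a free instant, every active task runs.

We measure time backwards, so that the instant $t_d-x$ has *age* $x$. For $x\ge0$, let $B(x)$ be $s$ times the amount of busy time in $[t_d-x,t_d)$, and define

$$F(x)=sx-B(x),\qquad z(x)=B(x)-x .$$

So $F(x)$ is $s$ times the amount of free time in that interval. Both $B$ and $F$ are continuous and nondecreasing. The function $B$ is bounded, because all instants before the first release are free.

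Let $\Delta$ be the age at which the active interval of $\tau_k$ that contains the miss begins. Suppose that the late job is the $\ell$-th job of this interval. Then $\Delta=D_k+h$ with $h\ge(\ell-1)T_k\ge(\ell-1)C_k$. Before $t_d$, task $\tau_k$ runs at every free instant of the interval, yet receives less than $\ell C_k$ work. Hence

$$\Delta=D_k+h,\qquad h\ge0,\qquad F(\Delta)<C_k+h. \tag{3}$$

### 3.2 Analysis Based on Forced-Forward Demand

Fix $x>0$ and a task $\tau_i$ that receives work in $[t_d-x,t_d)$. We define its *opening job* as follows. If $\tau_i$ is active at age $x$, take the job whose release begins that active interval. Otherwise, take its first job released after $t_d-x$.

Let $a$ be the age at which the opening job is released. Starting with this job, let $n+1$ jobs of $\tau_i$ receive work before $t_d$, and let the last of them receive $y\in(0,C_i]$ by $t_d$. Together they receive $nC_i+y$. We also use the increasing function

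$$R_i(a)=a+S_i-(s-1)(P_i-a)^+ .$$

**Lemma 3.1.** *Write $nC_i+y=E+Y$ with $E,Y\ge0$, and let $Z=L_i+nT_i+y-Y$. Then*

$$Z\ge0,\qquad E\le\mathrm{ff}_i(Z),\qquad Z+Y\le a+S_i .$$

*Moreover, $Z\le D_i$ if $n=0$, and $Z+Y\le R_i(a)$ if $n\ge1$.*

*Proof.* We have

$$Z=L_i+E+n(T_i-C_i)=D_i+nT_i-\bigl((n+1)C_i-E\bigr).$$

The first form gives $Z\ge0$. The second gives the claim for $n=0$ and, by the Lipschitz property, $\mathrm{ff}_i(Z)\ge E$.

The last job is released at least $nT_i$ after the opening job and runs for $y/s$ time units before $t_d$. So $a\ge nT_i+y/s$, and

$$Z+Y\le a+S_i-\frac{s-1}{s}(C_i-y).$$

If $n\ge1$, then $a\ge C_i+y/s$. Hence $(C_i-y)/s\ge(P_i-a)^+$, which gives the last claim. ∎

The next lemma attributes a large amount of busy time to a single task.

**Lemma 3.2.** *Suppose $B(x)>\max_{i\le k}D_i$. Then there are a task $\tau_i$, $i\le k$, and the age $a$ of one of its releases such that, with $b=\min\{a,x\}$ and $\nu=F(a)-F(b)$,*

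$$B(x)+\nu\le R_i(a), \tag{4}$$

$$B(m)+\min\{C_i,\ \nu+s(b-m)\}\le R_i(a)\qquad\text{for all }0\le m\le b. \tag{5}$$

We call $(\tau_i,a)$ a *witness* for $x$.

*Proof.* Let $E_i$ be the work that $\tau_i$ receives at busy instants of $[t_d-x,t_d)$. For each task with $E_i>0$, apply Lemma 3.1 with $E=E_i$ to obtain $Y_i$ and $Z_i$. Choose $i$ with the largest $Z_i$, and let $a$ be the release age of its opening job. By (2),

$$MB(x)=\sum_jE_j\le\sum_j\mathrm{ff}_j(Z_i)\le MZ_i .$$

So $Z_i\ge B(x)>D_i$. Lemma 3.1 now forces $n\ge1$ and gives

$$B(x)+Y_i\le R_i(a). \tag{6}$$

The quantity $Y_i$ is the work that $\tau_i$ receives between ages $a$ and $0$ and that is not counted in $E_i$. In particular, it includes all such work received at free instants. The task is active between ages $a$ and $b$, so $Y_i\ge\nu$. This proves (4).

For (5), consider the opening job at age $m$.

- If it is unfinished, then $\tau_i$ is active between ages $a$ and $m$. So $Y_i\ge F(a)-F(m)=\nu+s(b-m)-B(b)+B(m)$.
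- If it is finished, then it contributes at most $B(b)-B(m)$ to $E_i$. So $Y_i\ge C_i-B(b)+B(m)$.

In both cases (5) follows from (6) and $B(x)\ge B(b)$. ∎

### 3.3 Window Extension Along Witnesses

We would like to apply Lemma 3.2 at an age that maximizes $z$, since $\nu$ is then large. The difficulty is that the opening job of the witness may finish before the window of $\tau_k$ begins. We show that this forces a deep dip in $z$, and that no other witness can reach across such a dip. We therefore maximize $z$ only over the region that witnesses connect to the window.

**Theorem 3.3.** *Let $s>2$, and let $q$ satisfy $q\ge1/s$ and $\Delta+q\ge1$. Suppose that every task $\tau_i$ with $i\le k$ satisfies*

$$\min\{sS_i,\ s(s-1)L_i+C_i\}\le1, \tag{7}$$

$$S_i\le q+(s-2)(P_i-\Delta)^+. \tag{8}$$

*Then $B(\Delta)\le\Delta+q$.*

*Proof.* Since $D_i=L_i+C_i$ and $S_i=L_i+(1-1/s)C_i$, either alternative in (7) implies

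$$D_i\le1,\qquad S_i\le1-1/s. \tag{9}$$

Call an age $x\ge\Delta$ *bad* if $z(x)>q$. Assume for contradiction that $\Delta$ is bad.

**Choice of the window.** Every bad age $x$ has $B(x)>\Delta+q\ge1$, so it has a witness. Fix one, with release age $a(x)$, and put $I_x=[x,\max\{x,a(x)\}]$. Let $I$ be the connected component containing $\Delta$ of the union of all intervals $I_x$. It is bounded, because $B$ and the release ages are bounded.

Let $x$ maximize $z$ on the closure of $I$. Then $z(x)\ge z(\Delta)$, so $x$ is bad and belongs to the union. Consequently $x\in I$ and $I_x\subseteq I$.

Let $(\tau_i,a)$ be the witness fixed for $x$, and drop the index $i$. If $a\le\Delta$, then (4) and (8) give $B(\Delta)\le B(x)\le R(\Delta)\le\Delta+q$, a contradiction. Hence $a>\Delta$ and $b\ge\Delta$.

Put $\phi=a-b$. If $\phi>0$, then $b=x$ and $z(a)\le z(x)$. So in all cases

$$\nu=(s-1)\phi+z(b)-z(a)\ge(s-1)\phi. \tag{10}$$

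With (4), this yields

$$q<z(x)\le S-(s-2)\phi. \tag{11}$$

In particular $S>1/s$, so (7) gives

$$s(s-1)L+C\le1. \tag{12}$$

It follows that $1/s\ge L+C/s$, and thus $S-1/s\le(s-2)C/s$. By (11), $\phi<C/s$. The number

$$m=b-\frac{C-(s-1)\phi}{s}$$

is therefore smaller than $b$.

**Case 1: $m\le\Delta$.** Here $(s-1)\phi+s(b-\Delta)\le C$. By (10), the minimum in (5), evaluated at age $\Delta$, is at least $(s-1)\phi+s(b-\Delta)\ge(s-1)(a-\Delta)$. Hence

$$z(\Delta)\le S-(s-2)(a-\Delta)-(s-1)(P-a)^+\le S-(s-2)(P-\Delta)^+\le q,$$

a contradiction.

**Case 2: $m>\Delta$.** By (10), the minimum in (5) at age $m$ equals $C$. So $B(m)+C\le a+S$. Since $a-m=(C+\phi)/s$, this says $z(m)\le L+\phi/s$. Together with (11) and (12), we obtain

$$s(s-2)z(m)+z(x)\le s(s-2)L+S=\frac{s-1}{s}\bigl(s(s-1)L+C\bigr)\le\frac{s-1}{s}. \tag{13}$$

As $m\in[\Delta,x]\subseteq I$, there is a bad age $x'$ with $m\in I_{x'}\subseteq I$. Write $I_{x'}=[x',e]$. We estimate $F(e)-e$ in two ways.

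First, apply (4) and (9) to the witness for $x'$. Whether its release age equals $e$ or is smaller than $x'=e$, we get

$$B(x')+F(e)-F(x')\le e+1-1/s .$$

Use the identity $F-B=(s-2)B-sz$, together with $B(x')\le B(m)$ and $sz(x')>1$. This gives

$$F(e)-e<(s-2)B(m)-1/s. \tag{14}$$

Second, $F(e)\ge F(m)=(s-1)B(m)-sz(m)$, and $z(e)\le z(x)$ because $e\in I$. Therefore

$$
\begin{aligned}
(s-1)\bigl(F(e)-e\bigr)&=(s-2)F(e)-z(e)\\
&\ge(s-1)(s-2)B(m)-s(s-2)z(m)-z(x)\\
&\ge(s-1)\bigl((s-2)B(m)-1/s\bigr),
\end{aligned}
$$

where the last step is (13). This contradicts (14). ∎

## 4 Global Minimum-Weighted-Slack Scheduling

### 4.1 The Priority Rule and Its Speedup Bound

For $s>2$, put $r=s/(s+1)$ and define

$$u_0=1,\qquad u_1=s,\qquad u_{j+2}=r\,(su_{j+1}-u_j). \tag{15}$$

In particular, $u_2=s(s-1)$. The differences $g_j=u_{j+1}-u_j$ obey the same recurrence, which gives

$$g_0=s-1,\quad g_1=s(s-2),\quad g_2=\frac{s(s^3-2s^2-s+1)}{s+1},\quad g_3=1+\frac{p(s)}{(s+1)^2}.$$

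The coefficients of $p(2+t)=t^6+10t^5+38t^4+66t^3+45t^2-6t-17$ change sign once. So $p$ has exactly one root $s^*>2$, and evaluation gives $2.47930<s^*<2.47931$. From now on, $r$, $u_j$, and $g_j$ are taken at $s=s^*$. Their rounded values are:

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $u_j$ | 1 | 2.479 | 3.668 | 4.713 | 5.713 |
| $g_j$ | 1.479 | 1.188 | 1.045 | exactly 1 | 1.022 |

The upper bound uses only the fact that $g_j\ge g_3=1$ for $0\le j\le4$.

**Definition 4.1.** Measure work so that the processors have speed $s^*$. *Global MWS* gives higher priority to tasks with a smaller index

$$\pi_i=\min_{0\le j\le3}\ (u_{j+1}D_i-u_jC_i).$$

Ties may be broken in any way; breaking them lexicographically makes MWS a priority rule.

In terms of the execution time $c_i=C_i/s^*$ on the actual platform, the index is, up to a constant factor and rounding,

$$\min\{D_i-c_i,\ \ 1.479D_i-2.479c_i,\ \ 1.901D_i-3.668c_i,\ \ 2.304D_i-4.713c_i\}.$$

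**Theorem 4.2.** *For every $M\ge1$, global MWS meets all deadlines of every admissible arbitrary-deadline task set on $M$ processors of speed $s^*$. In particular, it has speedup bound $s^*$.*

*Proof.* Let $s=s^*$, and suppose that $\tau_k$ misses a deadline. Write

$$\lambda_j(i)=u_{j+1}D_i-u_jC_i=u_{j+1}L_i+g_jC_i .$$

These numbers are positive for $j\le4$, so we may rescale time and work together to make $\pi_k=1$. Let $\Delta$ and $h$ be as in (3), and set

$$q_0=(s-1)D_k-C_k,\qquad q=q_0+(s-2)h .$$

We verify the hypotheses of Theorem 3.3.

*Conditions on $q$.* By definition, $\lambda_j(k)\ge1$ for $j\le3$. Also $\lambda_4(k)\ge\lambda_3(k)\ge1$, because $u_5\ge u_4$ and $g_4\ge g_3$. With $\beta_j=s-1-u_{j+1}/u_j$, these inequalities read

$$q_0\ge\frac1{u_j}+\beta_jD_k\qquad(0\le j\le4). \tag{16}$$

Since $\beta_0=-1$ and $\beta_1=0$, we get $\Delta+q\ge D_k+q_0\ge1$ and $q\ge q_0\ge1/s$.

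*Condition (7).* For $i\le k$, choose $j\le3$ with $\lambda_j(i)\le1$. If $j=0$, then $sS_i=\lambda_0(i)\le1$. Otherwise $s(s-1)L_i+C_i\le\lambda_j(i)\le1$.

*Condition (8).* Keep the same $j$. The recurrence (15) gives

$$\beta_{j+1}=r\Bigl(\frac{u_j}{u_{j+1}}-\frac1s\Bigr).$$

We have $\beta_{j+1}\ge0$ because $u_{j+1}\le su_j$, and $\beta_{j+1}\le s-2$ because $u_{j+2}\ge u_{j+1}$. Using $\lambda_j(i)\le1$, then $C_i=rP_i$, and then (16),

$$
\begin{aligned}
S_i&\le\frac1{u_{j+1}}+\Bigl(\frac{u_j}{u_{j+1}}-\frac1s\Bigr)C_i=\frac1{u_{j+1}}+\beta_{j+1}P_i\\
&\le q_0+(s-2)(P_i-D_k)^+\le q+(s-2)(P_i-\Delta)^+ .
\end{aligned}
$$

Theorem 3.3 now yields $F(\Delta)\ge(s-1)\Delta-q=C_k+h$, which contradicts (3). The speedup bound follows from Lemma 2.2. ∎

### 4.2 Efficient Schedulability Tests

By Theorem 4.2, condition (2) is a sufficient test for MWS. It can be made polynomial by the usual linearization of the demand after a fixed number of jobs; compare [8].

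**Theorem 4.3.** *For every integer $K\ge1$, global MWS has a sufficient schedulability test that uses $O(NK\log(NK+1))$ arithmetic operations and has speedup bound $(1+1/K)s^*$.*

*Proof.* Define $f_i(t)=\mathrm{ff}_i(t)$ for $t\le D_i+KT_i$, and $f_i(t)=C_i+(t-D_i)C_i/T_i$ for larger $t$.

This line meets $\mathrm{ff}_i$ at the points $D_i+nT_i$, and $\mathrm{ff}_i$ is convex between consecutive ones. So $0\le f_i-\mathrm{ff}_i\le C_i$. Wherever the two functions differ, $\mathrm{ff}_i\ge KC_i$. Hence

$$\mathrm{ff}_i\le f_i\le(1+1/K)\,\mathrm{ff}_i .$$

The test checks (2) with $f_i$ in place of $\mathrm{ff}_i$. It is safe by Theorem 4.2. The sum of the $f_i$ is continuous and piecewise linear with $O(NK)$ breakpoints, so it suffices to sweep the sorted breakpoints and check the final slope.

Suppose that $\mathbf T$ is feasible at speed $1/\kappa$, where $\kappa=1+1/K$. Then the set with requirements $\kappa C_i$ is admissible. Since $(\kappa C_i-w)^+\ge\kappa(C_i-w)^+$ for $w\ge0$, we obtain $\kappa\sum_i\mathrm{ff}_i(t)\le Mt$. So the test accepts. ∎

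For example, $K=125$ gives an $O(N\log N)$ test with speedup bound below $2.5$. Separating out the dense tasks, as in [1], gives a linear-time condition.

**Corollary 4.4.** *Let $\delta_i=C_i/\min\{D_i,T_i\}\le1$ for all $i$. If $\sum_i\delta_i\le M/s^*\approx0.4033M$, then some global fixed-priority order meets all deadlines on $M$ unit-speed processors.*

*Proof.* Give the highest priorities to the $H$ tasks with $\delta_i>1/s^*$. Since $H<M$, they are never blocked and meet their deadlines.

The other tasks have total density at most $(M-H)/s^*$. Serving each at rate $\delta_i$ shows that they are feasible on $M-H$ processors of speed $1/s^*$. So MWS schedules them on $M-H$ unit-speed processors. Adding $H$ processors and the $H$ dense tasks delays none of them, by the induction used for Lemma 2.3. ∎

### 4.3 Speedup Lower Bound for Every Priority Rule

The recurrence (15) also produces four task types that no better rule could order consistently.

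**Theorem 4.5.** *For arbitrary-deadline task sets on $M\ge2$ processors, every priority rule has speedup factor at least $s^*M/(M+1)$.*

*Proof.* Let the platform have any speed $s<s^*$. Suppose that a rule $\prec$ schedules every task set that is feasible at speed $1+1/M$. It suffices to derive a contradiction.

Define $c_0=d_0=1$ and

$$c_{j+1}=rd_j,\qquad d_{j+1}=s^*d_j-c_j-c_{j+1}\qquad(j=0,1,2).$$

For $j=1,2,3$, the pairs $(c_j,d_j)$ are approximately $(0.713,0.767)$, $(0.546,0.642)$, and $(0.457,0.588)$. Since $s^*-r=rs^*$, equation (15) gives

$$u_{i+1}d_{j+1}-u_ic_{j+1}=u_{i+2}d_j-u_{i+1}c_j .$$

Applying this three times yields

$$s^*d_3-c_3=u_4-u_3=1. \tag{17}$$

We use the task types

$$X_j=(c_j,d_j,c_j)\quad(0\le j\le3),\qquad G_j=(d_j-c_j,\ d_j-c_j,\ \infty)\quad(1\le j\le3).$$

A server of rate $1$ can serve any one of these tasks. It can also serve one $X_j$ together with one $G_j$ by preferring $G_j$. Indeed, the $\ell$-th job in an active interval of $X_j$ then finishes within $\ell c_j+d_j-c_j=(\ell-1)c_j+d_j$ of the start of the interval. By the wrap-around construction, a set that fits on $M+1$ such servers is feasible at speed $1+1/M$.

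We make two observations about the platform of speed $s$. A job with requirement $C$ stays unfinished for at least $C/s^*$ time units. It misses its relative deadline $D$ if it is blocked for $D-C/s^*$ time units of its window.

**Claim 1: $X_3,G_1,G_2,G_3\prec X_0$.** Each of these four types has $D-C/s^*\le1/s^*$, by (17) and the values above. Release one such task together with $M$ copies of $X_0$. This set fits on $M+1$ servers. If the copies have higher priority, they block the task throughout $[0,1/s^*)$, and it misses its deadline.

**Claim 2: for $j\le2$, if $G_{j+1}\prec X_j$, then $X_j\prec X_{j+1}$.** Suppose not. Take one $X_j$ and $M$ copies each of $X_{j+1}$ and $G_{j+1}$. This set fits on $M+1$ servers, and $X_j$ has the lowest priority.

Release $X_j$ at time $0$, the copies of $X_{j+1}$ at times $0$ and $c_{j+1}$, and the copies of $G_{j+1}$ at time $c_{j+1}/s^*$. Then $X_j$ is blocked throughout

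$$[0,\ d_{j+1}/s^*)\qquad\text{and}\qquad[c_{j+1},\ c_{j+1}+c_{j+1}/s^*)=[c_{j+1},\ d_j).$$

These intervals are disjoint, because $d_{j+1}<s^*c_{j+1}$. Their total length is $(d_{j+1}+c_{j+1})/s^*=d_j-c_j/s^*$. So $X_j$ misses its deadline, which proves the claim.

By Claim 1, we can apply Claim 2 successively for $j=0,1,2$. We obtain $X_0\prec X_1\prec X_2\prec X_3\prec X_0$, which is impossible. ∎

## 5 Other Global Fixed-Priority Assignments

Global SM gives higher priority to tasks with a smaller slack $S_i$. For few processors, a conventional window extension gives it a bound below $s^*$. Let

$$s_M=\frac{3M-1+\sqrt{5M^2-6M+1}}{2M}$$

be the larger root of $s+1/s=3-1/M$. Then $s_2=2$, $s_M<s^*$ for $M\le8$, and $s_M<(3+\sqrt5)/2$ for all $M$.

**Theorem 5.1.** *For arbitrary deadlines and $M\ge2$, global SM has speedup bound $s_M$.*

*Proof.* Let $s=s_M\ge2$, and suppose that $\tau_k$ misses a deadline in an admissible set. Choose $x\ge\Delta$ to minimize $F(x)-x$. A minimizer exists because $B$ is bounded.

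For each task that runs in $[t_d-x,t_d)$, apply Lemma 3.1 with $E$ equal to all of its work in that interval. If $a>x$, then $Y\ge F(a)-F(x)\ge a-x$. Otherwise $Y\ge a-x$ holds trivially. Hence $E\le\mathrm{ff}_i(x+S_i)\le\mathrm{ff}_i(x+S_k)$.

Task $\tau_k$ runs at the free instants of its own window. Summing over all tasks and using (2) therefore gives

$$MB(x)+F(\Delta)\le M(x+S_k).$$

By the choice of $x$,

$$B(x)\ge(s-1)x+\Delta-F(\Delta)\ge x+(s-1)\Delta-F(\Delta).$$

Combining these inequalities with (3), we get

$$S_k\ge(s-1)\Delta-\Bigl(1-\frac1M\Bigr)F(\Delta)>(s-1)D_k-\Bigl(1-\frac1M\Bigr)C_k .$$

Since $1-1/M-1/s=s-2$, this says $(s-2)(C_k-D_k)>0$, which contradicts (2). ∎

The next theorem closes the gap that [10] left for DM. It shows that no refinement of the analysis could have improved $3-1/M$ without changing the priorities.

**Theorem 5.2.** *For arbitrary deadlines and $M\ge2$, the speedup factor of global DM is exactly $3-1/M$.*

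Theorem 4.5 does not cover algorithms that choose the order after seeing the whole task set. For those we prove a weaker bound.

**Theorem 5.3.** *For arbitrary deadlines and $M\ge2$, every global fixed-priority algorithm, including one that assigns priorities optimally, has speedup factor at least*

$$\max\Bigl\{2,\ \Bigl(1+\frac2{\sqrt3}\Bigr)\frac{M}{M+2}\Bigr\}.$$

Both proofs use explicit task sets and appear in the Appendix. By Theorems 5.1 and 5.3, the best factor on two processors is exactly $2$, and SM attains it.

## 6 Conclusion

Ranking tasks by the minimum of four weighted slacks lowers the speedup bound of global fixed-priority scheduling from $3-1/M$ to $s^*\approx2.4793$. For arbitrary deadlines, no priority rule achieves a smaller constant for all $M$.

Two questions remain open. For assignments that depend on the whole task set, the best factor as $M\to\infty$ is only known to lie between $1+2/\sqrt3\approx2.1547$ and $s^*$. Also, our lower bounds use deadlines larger than periods, so better rules may exist for constrained or implicit deadlines. All results here are worst-case guarantees; we have not evaluated acceptance ratios experimentally.

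## Appendix: Additional Proofs

Like the example in [10], the task sets below combine single jobs with tasks of very short period. One lemma establishes feasibility for all of them.

**Lemma A.1.** *Let $\alpha,U,d\in(0,1]$ satisfy $U(1-d)\le1-\alpha$. A task set is feasible at speed $1$ if it consists of*

- *single-job tasks with $C_i\le1\le D_i$ and total work at most $\alpha M$, and*
- *$K\ge M$ recurring tasks $(UMT/K,\ d+T,\ T)$.*

*Proof.* Serve each single job at rate $C_i$ for one time unit from its release. Offer the remaining capacity in equal shares to the recurring tasks. Each share has rate at most $M/K\le1$.

In any interval of length $t$, the remaining capacity is at least

$$M\bigl(t-\alpha\min\{t,1\}\bigr)\ge MU(t-d).$$

To see the inequality, check it at $t=0$ and $t=1$, and compare slopes for $t>1$.

The $\ell$-th job in an active interval of a recurring task has its deadline at least $d+\ell T$ after the start of the interval. By then the task has been offered at least $\ell UMT/K$ work, which is enough. ∎

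### A.1 Proof of Theorem 5.2

Chen et al. [10] prove that global DM has speedup bound $3-1/M$ for arbitrary deadlines and $M\ge2$. For the lower bound, take the following tasks, listed in DM order:

- $M$ tasks $(\varepsilon,\ 1+\varepsilon,\ \varepsilon)$;
- $M$ tasks $(1-1/M,\ 1+2\varepsilon,\ \infty)$;
- one task $(1,\ 1+3\varepsilon,\ \infty)$.

The set is feasible at speed $1$ by Lemma A.1 with $\alpha=U=d=1$.

Release all tasks periodically from time $0$ on processors of speed $s$. The members of each of the first two groups run simultaneously. So the last task runs only when both groups are inactive. If it finishes at time $t\le1+3\varepsilon$, then each task of the first group has received at least $t$ work by then, and

$$st\ge t+(1-1/M)+1 .$$

Thus $s\ge1+(2-1/M)/(1+3\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.2 Proof of Theorem 5.3

**The bound $2$.** This is a multiprocessor counterpart of the bound in [13]. Fix $1\le s<2$ and an integer $n\ge2$. Take $nM$ tasks $(1/n,\,1,\,\infty)$ and $nM$ tasks $(1/n^2,\,1+1/n,\,1/n)$. Lemma A.1 applies with $\alpha=U=d=1$.

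Release all tasks periodically from time $0$, and let $t\le1+1/n$. By time $t$, each task has released at most $2/n$ work, while all tasks together have released at least $M(1+t)$. The pending work is therefore at least

$$M\bigl(1-(s-1)(1+1/n)\bigr),$$

which exceeds $2M/n$ for large $n$. So more than $M$ tasks are active throughout $[0,1+1/n]$. Whichever task has the lowest priority misses its first deadline.

**The second bound.** Put

$$U=1/\sqrt3,\qquad \sigma=1+2U,\qquad d=1-U,\qquad c=\sigma d,\qquad \gamma=U/\sigma .$$

Direct calculation gives

$$c<1,\qquad(1-\gamma)c=\tfrac23,\qquad U(1-d)=\tfrac13,\qquad d+\gamma(1-d)=1-d .$$

Fix a speed $s<\sigma$, and choose $\varepsilon>0$ with $d+2\varepsilon<c/s$. Take

- $\lceil(1-\gamma)M\rceil+1$ single-job tasks $(c,\,1,\,\infty)$, and
- $M$ recurring tasks $(U\varepsilon,\,d+\varepsilon,\,\varepsilon)$.

After removing two single-job tasks, Lemma A.1 applies with $\alpha=2/3$. Adding these two to its rate allocation, at rate $c$ each, shows that the whole set is feasible at speed $1+2/M$.

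Consider the following release pattern. All single jobs arrive at time $0$. The $j$-th recurring task, for $1\le j\le M$, is released periodically from time $-\varepsilon+j\varepsilon/M$.

A recurring job stays unfinished for at least $\gamma\varepsilon$ time units. So at least $\lfloor\gamma M\rfloor$ recurring tasks are active at every time $t\ge0$. The single jobs stay unfinished until at least $c/s$. Hence at least $M+1$ tasks are active throughout $[0,d+\varepsilon]$, and the lowest-priority task does not run in this interval.

- **Case 1: the lowest-priority task is recurring.** Give it the number $j=M$. It is released at time $0$ and misses its deadline $d+\varepsilon$.
- **Case 2: it is a single-job task.** Follow the pattern only up to time $d$. Then release all recurring tasks together at times $d+\varepsilon,d+2\varepsilon,\ldots$. Each joint release blocks the task for at least $\gamma\varepsilon$ time units. In $[0,1]$ it is therefore blocked for at least $d+\gamma(1-d)-2\varepsilon=1-d-2\varepsilon$. It runs for at most $d+2\varepsilon<c/s$ time units and misses its deadline.

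So every priority order fails at speed $s$. Letting $s\to\sigma$ gives the bound $\sigma M/(M+2)$. ∎
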